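\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{problem}{Problem}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\bf Sharp convergence rates of the Rothe method for an abstract hyperbolic quasi-variational inequality with finite-energy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study the Rothe scheme for the abstract hyperbolic quasi-variational inequality that Chen, Huang and Xiao derived from dynamic viscoelastic contact with friction and wear. We keep their structural assumptions, including the smallness condition on the friction functional, and take the initial velocity only in the pivot space. With $N$ equal time steps, the worst-case displacement error over this class has exact order $1/\log N$. With the best partition chosen in advance, it has exact order $N^{-1/2}$. The lower bounds come from abstract examples with linear elasticity and viscosity, no load, and an arbitrarily small friction constant. When friction acts through a boundary trace, as in the original contact model, we show that equal steps give some positive algebraic order.
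\end{minipage}
\end{center}

\section{Introduction}

The motion of a viscoelastic body in frictional contact with a foundation is usually described by an evolutionary variational inequality. The Rothe method, that is, implicit Euler discretization in time, is a standard way both to construct and to compute its solution (see \cite{DL,HS,Kacur}).

Chen et al.\ \cite{CHX} modelled dynamic contact with sliding friction and wear by the hyperbolic quasi-variational inequality
\begin{equation}\label{intro}
\langle \ddot u+Au+B\dot u-f,w-\dot u\rangle+j(\dot u,w)-j(\dot u,\dot u)\ge0,\quad\forall w\in V,
\end{equation}
in a Gelfand triple $V\hookrightarrow H\hookrightarrow V^*$. Here $A$ and $B$ describe elasticity and viscosity, and the dependence of $j$ on its first argument is small compared with the viscosity. They posed the problem for data of finite energy, $u(0)\in V$ and $\dot u(0)\in H$. The Cauchy estimate in the proof of their Theorem 3.1 corresponds to order $1/4$ in the time step. It relies, however, on a bound for the first step that contains the $V$-norm of $\dot u(0)$, and so gives no rate for general data of finite energy.

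For related inequalities with initial values in $H$, Kalita \cite{Kalita} and, recently, Han and Zeng \cite{HZ} proved convergence of the Rothe method by compactness. Error estimates in this area usually assume extra regularity of the solution; see, for instance, \cite{BBJS,MZ,Sz}. For subgradient flows and evolution inequalities, Rulla \cite{Rulla}, Savar\'e \cite{Savare} and Nochetto et al.\ \cite{NSV} obtained optimal orders from assumptions on the data alone. The order is $1$ for an initial value in the domain of the operator and $1/2$ for one in the domain of the potential. For \eqref{intro}, the latter condition would mean $\dot u(0)\in V$. For semilinear parabolic equations, Crouzeix and Thom\'ee \cite{CT} proved essentially first-order convergence for all initial values in $H$, and showed that higher order is in general impossible. We know of no corresponding rate or lower bound for \eqref{intro}.

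In this paper we determine the worst-case rate for the displacement in $C([0,1];V)$. We use the assumptions \textbf{H}(1)--\textbf{H}(5) of Section 2, which are taken from \cite{CHX}, and bound only the structural constants, the load and the initial energy. With $N$ time steps, the results are as follows.
\begin{itemize}
\item[(i)] The error is $O(1/\log N)$ on the uniform partition and $O(N^{-1/2})$ on a geometric partition (Theorem \ref{upper}).
\item[(ii)] Both rates are sharp, however small the positive friction constant is. For each partition, with first node $t_1$, there is a problem whose final error is at least a constant times $\max\{1/L,N^{-1/2}\}$, where $L=2+\log(1/t_1)$. There is also one fixed problem whose error is at least a constant times $L^{-1}(\log L)^{-3/2}$ on every partition (Theorem \ref{lower}).
\item[(iii)] The examples in (ii) are abstract. If $j$ also satisfies a trace-type bound, as the boundary functional of \cite{CHX} does, then the uniform partition gives an error $O(N^{-\alpha})$ for some $\alpha>0$ (Theorem \ref{contact}). We do not determine the best $\alpha$.
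\end{itemize}
In particular, the abstract hypotheses of \cite{CHX} imply no positive order of convergence on uniform partitions, or on the graded partitions $t_k=(k/N)^r$.

Our treatment of the convex term follows \cite{Savare,NSV}, and time weights are a classical device for parabolic smoothing \cite{Brezis}. The new step in the upper bound uses Hardy's inequality to show that an error made in the initial layer must decay at a logarithmic rate. In the lower bound, the idea that a nonlinearity can pass an error from high to low frequencies goes back to \cite{JLTW,CT}, and perturbations that vanish at all computed points are standard in complexity theory \cite{TWW}. The new ingredient is a chain of $K$ friction constraints that carries an error of size $1/K$ through $K$ frequency scales and loses only a constant factor in total.

Section 2 states the problem, the scheme and the basic stability estimates. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 returns to the contact problem with friction and wear.

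\section{Preliminaries}

Let $V$ and $H$ be real separable Hilbert spaces, with $V$ densely and compactly embedded in $H$. We identify $H$ with its dual and write $\|\cdot\|$, $\|\cdot\|_H$ and $\|\cdot\|_*$ for the norms of $V$, $H$ and $V^*$. Then
\begin{equation}\label{interp}
\|w\|_H^2\le\|w\|\,\|w\|_*,\quad\forall w\in V.
\end{equation}
Let $I=[0,1]$, $\mathbb V=L^2(I;V)$, $\mathbb V^*=L^2(I;V^*)$ and $\mathbb W=\{v\in\mathbb V:\dot v\in\mathbb V^*\}\subset C(I;H)$. Other time intervals reduce to $I$ by scaling.

\begin{problem}\label{P}
Find $u\in H^1(I;V)$ with $v=\dot u\in\mathbb W$, $u(0)=u_0$ and $v(0)=v_0$, such that
\[
\langle\dot v+Au+Bv-f,w-v\rangle+j(v,w)-j(v,v)\ge0,\quad\forall w\in V,\ \text{a.e. in }I.
\]
\end{problem}

For a partition $0=t_0<t_1<\dots<t_N=1$, put $\tau_k=t_k-t_{k-1}$ and $f^k=\tau_k^{-1}\int_{t_{k-1}}^{t_k}f\,dt$. For equal steps, the following is the scheme of \cite{CHX}.

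\begin{problem}\label{R}
Let $u^0=u_0$ and $v^0=v_0$. For $k=1,\dots,N$, find $v^k\in V$ such that, with $u^k=u^{k-1}+\tau_kv^k$ and $z^k=(v^k-v^{k-1})/\tau_k$,
\[
\langle z^k+Au^k+Bv^k-f^k,w-v^k\rangle+j(v^k,w)-j(v^k,v^k)\ge0,\quad\forall w\in V.
\]
\end{problem}

We denote by $\hat u,\hat v$ the continuous piecewise affine interpolants, and by $\bar u,\bar v,\bar z,\bar f$ the functions equal to $u^k,v^k,z^k,f^k$ on $(t_{k-1},t_k]$. The derivatives of $\hat u$ and $\hat v$ are $\bar v$ and $\bar z$. Our assumptions are the following, where all inequalities hold for all arguments in $V$.
\begin{itemize}
\item[\textbf{H}(1)] $A\in\mathcal L(V,V^*)$ is symmetric, $\|A\|\le L_A$, and $\langle Aw,w\rangle\ge M_A\|w\|^2$ with $M_A>0$.
\item[\textbf{H}(2)] $B:V\to V^*$ has Lipschitz constant $L_B$, and $\langle Bw_1-Bw_2,w_1-w_2\rangle\ge M_B\|w_1-w_2\|^2$.
\item[\textbf{H}(3)] $j:V\times V\to\R$ is convex in its second argument, and
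\begin{equation}\label{four}
j(g_1,w_2)+j(g_2,w_1)-j(g_1,w_1)-j(g_2,w_2)\le L_j\|g_1-g_2\|\,\|w_1-w_2\|.
\end{equation}
\item[\textbf{H}(4)] Both $j(g,w_1)-j(g,w_2)$ and $j(w_1,g)-j(w_2,g)$ are at most $C_j\|g\|\,\|w_1-w_2\|$.
\item[\textbf{H}(5)] $m:=M_B-L_j>0$, $f\in H^1(I;V^*)$, $u_0\in V$ and $v_0\in H$.
\end{itemize}

\begin{remark}
In \cite{CHX}, $V$ is a reflexive Banach space, but \textbf{H}(1) provides an equivalent Hilbert norm. That paper also assumes $f\in H^2(I;V^*)$ and $M_B<2C_j$. Our upper bounds need neither condition, and our examples satisfy both.
\end{remark}

The size of the data is measured by
\[
D=\|u_0\|+\|v_0\|_H+\|B0\|_*+\|f\|_{H^1(I;V^*)}.
\]
In Sections 2 and 3, $C$ denotes constants that depend only on $L_A,M_B,L_B,L_j$ and $C_j$.

Let $\F(w)\subset V^*$ be the subdifferential of the continuous convex function $j(w,\cdot)$ at $w$. It is nonempty. By \textbf{H}(3) and \textbf{H}(4), any $\xi_i\in\F(w_i)$ satisfy
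\begin{equation}\label{F}
\|\xi_1\|_*\le C_j\|w_1\|,\qquad\langle\xi_1-\xi_2,w_1-w_2\rangle\ge-L_j\|w_1-w_2\|^2.
\end{equation}
Thus $B+\F$ is strongly monotone with constant $m$, and the two problems read
\begin{align}
\dot v+Au+Bv+\xi&=f,&\xi&\in\F(v),\label{eqc}\\
z^k+Au^k+Bv^k+\xi^k&=f^k,&\xi^k&\in\F(v^k).\label{eqd}
\end{align}
The next lemma is standard. We include a proof because $v_0$ need not belong to $V$.

\begin{lemma}\label{stab}
Under \textbf{H}(1)--\textbf{H}(5), Problems \ref{P} and \ref{R} have unique solutions. This remains true for any $f\in\mathbb V^*$ and any $f^k\in V^*$. For two sets of data, let $w=v-\tilde v$, $w^k=v^k-\tilde v^k$ and $E_0=\|v_0-\tilde v_0\|_H^2+L_A\|u_0-\tilde u_0\|^2$. Then
\begin{align}
\|w(t)\|_H^2+m\int_0^t\|w\|^2&\le E_0+\frac1m\int_0^t\|f-\tilde f\|_*^2,\label{stabc}\\
\|w^n\|_H^2+\sum_{k=1}^n\big(\|w^k-w^{k-1}\|_H^2+m\tau_k\|w^k\|^2\big)&\le E_0+\frac1m\sum_{k=1}^n\tau_k\|f^k-\tilde f^k\|_*^2.\label{stabd}
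\end{align}
\end{lemma}

\begin{proof}
Let $S:V\to V^*$ be monotone and Lipschitz, and let $h\in V^*$. For each $g$, the elliptic variational inequality with operator $S+B$, functional $j(g,\cdot)$ and load $h$ has a unique solution $w_g$. By \eqref{four}, the map $g\mapsto w_g$ is a contraction with constant $L_j/M_B$. Hence $Sw+Bw+\F(w)\ni h$ has a unique solution. The choice $Sw=w/\tau_k+\tau_kAw$ solves Problem \ref{R}. Taking the Riesz map for $S$ shows that $B+\F$ is maximal monotone.

The pointwise extension of $B+\F$ to $\mathbb V$ is then maximal monotone \cite[Chapter II]{Brezis}. It is defined everywhere, because the minimal section has linear growth and is a pointwise limit of the continuous Yosida approximations. The map $v\mapsto A(u_0+\int_0^\cdot v)$ is continuous and monotone on $\mathbb V$. The time derivative on $\{v\in\mathbb W:v(0)=v_0\}$ is maximal monotone, being a translate of the one with $v_0=0$ \cite[Chapter 32]{Zeidler}. In a Hilbert space, the sum of two maximal monotone operators is maximal if one of them is defined everywhere \cite{Rock}. The sum of our three operators is therefore maximal and strongly monotone, so \eqref{eqc} has exactly one solution.

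Finally, \eqref{stabc} and \eqref{stabd} follow by testing the difference of the equations with $w$ or $w^k$, and using \eqref{F}, \textbf{H}(1) and Young's inequality.
\end{proof}

The zero function solves both problems with zero initial values and load $B0$. Comparing with it, and then using \eqref{F}--\eqref{eqd}, we obtain
\begin{equation}\label{apriori}
\begin{gathered}
\|u\|_{C(I;V)}+\|v\|_{C(I;H)}+\|v\|_{\mathbb V}+\|\dot v\|_{\mathbb V^*}\le CD,\\
\|\hat u\|_{C(I;V)}+\|\hat v\|_{C(I;H)}+\|\bar v\|_{\mathbb V}+\|\bar z\|_{\mathbb V^*}
+\Big(\sum_{k=1}^N\tau_k^2\|z^k\|_H^2\Big)^{1/2}\le CD.
\end{gathered}
\end{equation}

\begin{remark}\label{point}
By \eqref{stabd}, replacing the means $f^k$ by $f(t_k)$ changes $\hat u$ in $C(I;V)$, and $\hat v$ in $C(I;H)$, by at most $CD\max_k\tau_k$. It also preserves \eqref{apriori}. This change is within the bounds of Theorems \ref{upper} and \ref{contact}, so in the proofs of Sections 3 and 5 we take $f^k=f(t_k)$.
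\end{remark}

\section{Upper error bounds for Problem \ref{R}}

We assume \textbf{H}(1)--\textbf{H}(5) throughout this section. For $k\ge2$, put
\[
\delta_k=v^k-v^{k-1},\qquad G_k=j(v^k,v^{k-1})-j(v^k,v^k)+\langle\xi^k,\delta_k\rangle\ge0.
\]
We begin with a smoothing estimate that holds on every partition.

\begin{lemma}\label{smooth}
We have $\displaystyle\Sigma:=\sum_{k=2}^N\frac{t_{k-1}^2}{\tau_k}\big(G_k+\|\delta_k\|^2\big)\le CD^2$.
\end{lemma}

\begin{proof}
Since $\langle\xi^{k-1},\delta_k\rangle\le j(v^{k-1},v^k)-j(v^{k-1},v^{k-1})$, condition \eqref{four} gives
\[
G_k\le\langle\xi^k-\xi^{k-1},\delta_k\rangle+L_j\|\delta_k\|^2.
\]
Let $g_k=f(t_k)-f(t_{k-1})-\tau_kAv^k$. By \eqref{apriori}, $\sum_k\|g_k\|_*^2/\tau_k\le CD^2$. We subtract \eqref{eqd} at step $k-1$ from \eqref{eqd} at step $k$ and test with $z^k=\delta_k/\tau_k$. This yields
\[
\frac12\big(\|z^k\|_H^2-\|z^{k-1}\|_H^2\big)+\frac1{\tau_k}\Big(G_k+\frac m2\|\delta_k\|^2\Big)\le\frac{\|g_k\|_*^2}{2m\tau_k}.
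\]
Multiply by $t_{k-1}^2$ and sum by parts. As $t_0=0$ and $t_k^2-t_{k-1}^2=\tau_k^2+2t_{k-1}\tau_k$, we find
\[
\Sigma\le CD^2+C\sum_{k=1}^N\tau_k^2\|z^k\|_H^2+C\sum_{k=2}^Nt_{k-1}\tau_k\|z^k\|_H^2.
\]
By \eqref{interp}, the last sum is at most $\sum_{k\ge2}t_{k-1}\|\delta_k\|\,\|z^k\|_*\le\Sigma^{1/2}\|\bar z\|_{\mathbb V^*}$. Hence \eqref{apriori} gives $\Sigma\le CD^2+CD\Sigma^{1/2}$, and the claim follows.
\end{proof}

Set $e=\hat v-v$ and $r=\bar v-\hat v$. On $(t_{k-1},t_k)$,
\begin{equation}\label{erreq}
\dot e+A(\bar u-u)+Bv^k-Bv+\xi^k-\xi=\bar f-f.
\end{equation}
For $t_1\le s<1$, let $\rho(s)=\max\{\tau_k/t_{k-1}:t_k>s\}$.

\begin{lemma}\label{restart}
For $t_1\le s<1$ and $s\le t\le1$, we have $\int_s^1\|r\|^2\le CD^2\rho(s)^2$ and
\begin{equation}\label{energy}
\|e(t)\|_H^2+m\int_s^t\|e\|^2\le\|e(s)\|_H^2+CD^2\big(s+\rho(s)^2\big).
\end{equation}
\end{lemma}

\begin{proof}
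On $(t_{k-1},t_k)$ with $k\ge2$, we have $r=\theta\delta_k$ and $\hat v=\theta v^{k-1}+(1-\theta)v^k$, where $\theta=(t_k-t)/\tau_k\in[0,1]$. Lemma \ref{smooth} implies
\begin{equation}\label{resid}
\sum_{t_k>s}\tau_k\big(G_k+\|\delta_k\|^2\big)\le CD^2\rho(s)^2,
\end{equation}
which proves the first assertion. The subgradient inequality and convexity give
\[
\langle\xi^k,e\rangle\ge j(v^k,v^k)-j(v^k,v)-\theta\langle\xi^k,\delta_k\rangle
\ge j(v^k,\hat v)-j(v^k,v)-\theta G_k,
\]
while $\langle\xi,e\rangle\le j(v,\hat v)-j(v,v)$. Since $v^k-v=e+r$, it follows from \eqref{four} and \textbf{H}(2) that
\begin{equation}\label{mono}
\langle Bv^k-Bv+\xi^k-\xi,e\rangle\ge m\|e\|^2-(L_B+L_j)\|r\|\,\|e\|-G_k.
\end{equation}
Next write $\bar u-u=W+q$, where
\[
W(t)=\int_s^te,\qquad q(t)=(\bar u-\hat u)(t)+(\hat u-u)(s)+\int_s^tr.
\]
We have $\|(\hat u-u)(s)\|\le CD\sqrt s$ by \eqref{apriori}. On the steps with $t_k>s$, we also have $\tau_k\le\rho(s)$ and $\|\bar u-\hat u\|\le\tau_k\|v^k\|$. Therefore
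\[
\int_s^1\big(\|q\|^2+\|\bar f-f\|_*^2\big)\le CD^2\big(s+\rho(s)^2\big).
\]
Testing \eqref{erreq} with $e$ and using \eqref{mono}, we get
\[
\frac d{dt}\big(\|e\|_H^2+\langle AW,W\rangle\big)+m\|e\|^2\le C\big(G_k+\|r\|^2+\|q\|^2+\|\bar f-f\|_*^2\big).
\]
Since $W(s)=0$, integration and \eqref{resid} give \eqref{energy}.
\end{proof}

The error after the first step can be comparable to $D$, so \eqref{energy} alone gives no rate. The proof below shows that this error has to decay.

\begin{theorem}\label{upper}
Assume \textbf{H}(1)--\textbf{H}(5). Let $0<\varepsilon\le1/2$, and suppose that
\begin{equation}\label{mesh}
\tau_k\le\varepsilon t_k\quad\text{whenever }t_k>\exp(-1/\varepsilon).
\end{equation}
Then
\begin{equation}\label{main}
\|u-\hat u\|_{C(I;V)}+\max_{\exp(-1/(2\varepsilon))\le t\le1}\|v(t)-\hat v(t)\|_H\le CD\varepsilon.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] if $N\ge2$ and $t_k=k/N$, then $\|u-\hat u\|_{C(I;V)}\le CD/\log N$;
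\item[(b)] if $N\ge5$ and $t_k=\big(1-(N-1)^{-1/2}\big)^{N-k}$ for $k\ge1$, then $\|u-\hat u\|_{C(I;V)}\le CDN^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $D>0$. Put $s_0=\exp(-1/\varepsilon)$ and $s_1=\sqrt{s_0}\le8\varepsilon^2$. Condition \eqref{mesh} implies $t_1\le s_0$, $\max_k\tau_k\le\varepsilon$, and $\rho(s)\le2\varepsilon$ for $s\ge s_0$. By Lemma \ref{restart},
\begin{equation}\label{almost}
\|e(t)\|_H^2+m\int_s^t\|e\|^2\le\|e(s)\|_H^2+CD^2\varepsilon^2,\qquad s_0\le s\le s_1,\quad s\le t\le1.
\end{equation}
As $e(0)=0$, Hardy's inequality and \eqref{apriori} give
\[
\int_0^1\frac{\|e(\sigma)\|_*^2}{\sigma^2}\,d\sigma\le4\|\dot e\|_{\mathbb V^*}^2\le CD^2.
\]
Together with \eqref{interp} and \eqref{almost}, this shows that, for $s_0\le s\le t\le s_1$,
\[
\int_s^t\|e(\sigma)\|_H^2\,\frac{d\sigma}\sigma\le CD\Big(\int_s^t\|e\|^2\Big)^{1/2}\le CD\big(\|e(s)\|_H+D\varepsilon\big).
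\]
On the left, \eqref{almost} gives $\|e(\sigma)\|_H^2\ge\|e(t)\|_H^2-CD^2\varepsilon^2$. Since $\varepsilon\log(t/s)\le1$, we conclude that
\begin{equation}\label{decay}
\|e(t)\|_H^2\,\log(t/s)\le CD\big(\|e(s)\|_H+D\varepsilon\big).
\end{equation}
Define $\phi(\ell)=\ell\,\|e(s_0\exp\ell)\|_H/D$ for $0\le\ell\le1/(2\varepsilon)$. In \eqref{decay}, take $t=s_0\exp\ell$ and $s=s_0\exp(\ell/2)$, and multiply by $2\ell/D^2$. The result is
\[
\phi(\ell)^2\le C\phi(\ell/2)+C.
\]
The function $\phi$ is continuous, so its maximum satisfies $(\max\phi)^2\le C\max\phi+C$. Hence $\phi\le C$, and $\|e(s_1)\|_H\le CD\varepsilon$.

Now \eqref{almost} with $s=s_1$ gives the velocity bound in \eqref{main}, and also $\int_{s_1}^1\|e\|^2\le CD^2\varepsilon^2$. Consequently,
\[
\|u-\hat u\|_{C(I;V)}\le\int_0^{s_1}\|\bar v-v\|+\int_{s_1}^1\big(\|e\|+\|r\|\big)\le CD\sqrt{s_1}+CD\varepsilon\le CD\varepsilon.
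\]

For (a) with $N\ge55$, take $\varepsilon=2/\log N$. Then \eqref{mesh} holds because $1/N\le\varepsilon N^{-1/2}$. Smaller $N$ are covered by \eqref{apriori}. For (b), take $\varepsilon=(N-1)^{-1/2}$. Then $\tau_k=\varepsilon t_k$ for $k\ge2$, and $t_1\le\exp(-\varepsilon(N-1))=\exp(-1/\varepsilon)$.
\end{proof}

\section{Lower error bounds for Problem \ref{R}}

Fix $\kappa\in(0,1)$. In this section, the positive constants $c$ and $C$ depend only on $\kappa$. Let $\mathcal P_\kappa$ be the class of instances of Problem \ref{P} such that
\begin{itemize}
\item $\|\cdot\|_H\le\|\cdot\|$, and $A=B=\Lambda$ is the Riesz map from $V$ to $V^*$;
\item $f=0$, $u_0=0$ and $\|v_0\|_H\le1$;
\item $j$ satisfies \textbf{H}(3) with $L_j=\kappa$, and $j(0,\cdot)=j(\cdot,0)=0$.
\end{itemize}
Setting one argument equal to zero in \eqref{four} gives \textbf{H}(4) with $C_j=\kappa$, and hence also with $C_j=1$. These instances therefore satisfy \textbf{H}(1)--\textbf{H}(5), as well as $L_j<M_B<2C_j$.

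We first construct a friction element on $\R^3$ that resists leaving a twisted surface. Fix a smooth nonincreasing function $\Theta:\R\to[0,\pi/2]$ with $\Theta=\pi/2$ on $(-\infty,1/4]$ and $\Theta=0$ on $[3/4,\infty)$. Fix $\chi\in C_c^\infty(\R^3)$, supported in $\{\zeta>1/8\}$ and equal to $1$ near $[1/4,3/4]\times\{p^2+q^2\le1\}$. Let
\[
\psi(\zeta,p,q)=\chi(\zeta,p,q)\big(q\cos\Theta(\zeta)-p\sin\Theta(\zeta)\big),\qquad h(W)=M\big(\sqrt{1+|W|^2}-1\big).
\]
The Hessian of $h$ is positive definite and $\psi$ has compact support, so we can fix $M$ such that $h\pm\psi$ are convex. For $G,W\in\R^3$, define
\[
J(G,W)=\min\{1,8|G|\}\,\big(h(W)+|\psi(W)|-\nabla h(G)\cdot W\big).
\]

\begin{lemma}\label{element}
The function $J$ satisfies \textbf{H}(3) on $\R^3$ with an absolute constant $L_0$, and $J(0,\cdot)=J(\cdot,0)=0$. Moreover:
\begin{itemize}
\item[(a)] if $\psi(G)=0$ and $|\sigma|\le1$, then $\sigma\nabla\psi(G)$ is a subgradient of $J(G,\cdot)$ at $G$;
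\item[(b)] if the first coordinate of $G$ is less than $1/8$, then $J(G,\cdot)$ is differentiable at $G$, with zero gradient.
\end{itemize}
\end{lemma}

\begin{proof}
The function $h+|\psi|=\max\{h+\psi,h-\psi\}$ is convex, Lipschitz and zero at the origin. The functions $\min\{1,8|G|\}$ and $\min\{1,8|G|\}\nabla h(G)$ are Lipschitz and zero at the origin. Thus $J$ is a sum of products of a Lipschitz function of $G$ and a Lipschitz function of $W$, and the first assertions follow. For (a), the convex function $h+\sigma\psi$ lies below $h+|\psi|$ and touches it at $G$, and $\min\{1,8|G|\}=1$ on the support of $\psi$. For (b), $\psi$ vanishes near $G$.
\end{proof}

We now connect $K$ such elements. For an integer $K\ge6$ and a real number $\mu\ge64$, put
\[
\lambda_i=K\mu\,16^{K-i}\quad(0\le i\le K),\qquad\mu_0=\lambda_0,\qquad\mu_i=\lambda_i/K\quad(1\le i\le K).
\]
Thus $\mu_K=\mu$ and $\mu_{i-1}\ge16\mu_i$. Let $V=H=\R^{2K+2}$, with coordinates $x,\zeta_1,\dots,\zeta_K,y_0,\dots,y_K$ and norms
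\[
\|w\|_H^2=x^2+\frac1K\sum_{i=1}^K\zeta_i^2+\sum_{i=0}^Ky_i^2,\qquad
\|w\|^2=\lambda_0x^2+\sum_{i=1}^K\mu_i\zeta_i^2+\sum_{i=0}^K\mu_iy_i^2.
\]
We write $x(w)$, $\zeta_i(w)$ and $y_i(w)$ when the vector must be specified, and set $X_iw=(\zeta_i,y_{i-1},y_i)$. Then
\begin{equation}\label{norms}
\mu\|w\|_H^2\le\|w\|^2,\qquad\sum_{i=1}^K\mu_i|X_iw|^2\le2\|w\|^2.
\end{equation}
Let $O=(3/8,5/8)$, let $Z\subset O$ have at most $K$ points, and put
\[
d(x)=\min\big\{1/K,\ \operatorname{dist}\big(x,Z\cup(\R\setminus O)\big)\big\}.
\]
We have $d\ge1/(16(K+1))$ on a set of measure at least $1/8$, so
\begin{equation}\label{mass}
\int_Od(x)\,dx\ge\frac1{256K}.
\end{equation}
With $\gamma=\kappa/(4L_0)$ and a number $\eta\in(0,\kappa/2]$ to be fixed below, define
\begin{equation}\label{chain}
j(g,w)=\gamma\sum_{i=1}^K\mu_iJ(X_ig,X_iw)-\eta\lambda_0\,d(x(g))\,y_0(w).
\end{equation}
By Lemma \ref{element} and \eqref{norms}, \textbf{H}(3) holds with constant $2\gamma L_0+\eta\le\kappa$, and $j(0,\cdot)=j(\cdot,0)=0$. We take $A=B=\Lambda$, $f=0$, $u_0=0$, and the initial velocity $v_0$ with
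\[
x=\zeta_1=\dots=\zeta_K=1,\qquad y_0=\dots=y_K=0.
\]
Then $\|v_0\|_H=\sqrt2$; we normalize at the end.

The last term in \eqref{chain} creates a signal of size $1/K$ in $y_0$ while $x$ crosses $O$. As $\zeta_i$ decays, the $i$th element turns this signal from $y_{i-1}$ into $y_i$. We first verify this without the elastic term.

\begin{lemma}\label{reduced}
There is $\eta>0$, depending only on $\kappa$, such that the inclusion $\dot w+\Lambda w+\F(w)\ni0$, $w(0)=v_0$, has a continuous, piecewise $C^1$ solution on $[0,\infty)$ with
\[
\int_0^\infty\|w\|\,dt\le\frac C{K\sqrt\mu},\qquad 0<\zeta_K(w(t))\le\exp(-K\mu t/2),\qquad y_K(w(t))\ge0,
\]
and $y_K(w(t))\ge c/K$ for $1/(2\mu)\le t\le1/\mu$.
\end{lemma}

\begin{proof}
We construct the coordinates of $w$. Let $x(t)=\exp(-\lambda_0t)$ and $b_0=1/\lambda_0$. Then $d(x(t))=0$ for $t\ge b_0$. On $[0,b_0]$, let $y_0$ solve $\dot y_0+\lambda_0y_0=\eta\lambda_0d(x)$. Then $0\le y_0\le\eta/K$ and, by \eqref{mass},
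\begin{equation}\label{seed}
y_0(b_0)=\eta\exp(-1)\int_O\frac{d(x)}{x^2}\,dx\ge\frac{\eta\exp(-1)}{256K}.
\end{equation}

For $1\le i\le K$, stage $i$ is a time interval $[a_i,b_i]$ with $a_i=\log(4/3)/\lambda_i$, during which we prescribe $\zeta_i$, $y_{i-1}$ and $y_i$. Whenever a coordinate is not otherwise prescribed, it decays freely: $\dot\zeta_l=-\lambda_l\zeta_l$ and $\dot y_l=-\mu_ly_l$. In particular, $\zeta_i(a_i)=3/4$.

Suppose that $b_{i-1}<a_i$, and that the only nonzero $y$-coordinate at time $a_i$ is $y_{i-1}\in(0,\eta/K]$. This is true for $i=1$. During stage $i$, set
\[
\zeta_i=\zeta,\qquad(y_{i-1},y_i)=R(\cos\theta,\sin\theta),\qquad\theta=\Theta(\zeta),
\]
where $R(a_i)=y_{i-1}(a_i)$ and, with $\nu=(\mu_{i-1}-\mu_i)\sin\theta\cos\theta$,
\begin{equation}\label{ode}
\dot R=-(\mu_{i-1}\cos^2\theta+\mu_i\sin^2\theta)R,\qquad
\big(1+KR^2\Theta'(\zeta)^2\big)\dot\zeta=-\lambda_i\zeta+KR^2\Theta'(\zeta)\nu.
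\end{equation}
The stage ends when $\zeta=1/4$. Throughout it, $0<R\le\eta/K$ and $0\le\nu\le16\lambda_i$. If $\eta$ is below an absolute constant, then \eqref{ode} gives
\begin{equation}\label{clock}
-2\lambda_i\zeta\le\dot\zeta\le-\lambda_i\zeta/2.
\end{equation}
Hence $b_i\le a_i+2\log3/\lambda_i<3/\lambda_i$, and $3/\lambda_i<16a_i=a_{i+1}$ when $i<K$. At time $b_i$ we have $\theta=\pi/2$, so only $y_i$ is nonzero among the $y$-coordinates. The construction can therefore be continued.

To check the inclusion, put $S=R(\nu-\Theta'(\zeta)\dot\zeta)$ during stage $i$. There $\psi(X_iw)=0$ and
\[
\nabla\psi(X_iw)=(-R\Theta'(\zeta),-\sin\theta,\cos\theta).
\]
Differentiating $R\cos\theta$ and $R\sin\theta$ and using \eqref{ode}, we obtain
\[
\Big(\frac{\dot\zeta_i}K+\mu_i\zeta_i,\ \dot y_{i-1}+\mu_{i-1}y_{i-1},\ \dot y_i+\mu_iy_i\Big)+S\,\nabla\psi(X_iw)=0.
\]
Moreover, $|S|\le\eta(16+2\|\Theta'\|_\infty)\mu_i$. We fix $\eta$ so small that this is at most $\gamma\mu_i$. By Lemma \ref{element}(a), $S\nabla\psi(X_iw)$ is then a subgradient of $\gamma\mu_iJ(X_iw,\cdot)$ at $X_iw$. Before stage $i$ we have $\Theta(\zeta_i)=0$ and $y_i=0$. After it we have $\Theta(\zeta_i)=\pi/2$ and $y_{i-1}=0$. In both cases $\psi(X_iw)=0$, and zero is a subgradient. Adding these subgradients and the gradient of the last term of \eqref{chain} shows that $w$ solves the inclusion.

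It remains to prove the estimates. Extend $R$ to all times by $R=(\sum_ly_l^2)^{1/2}\le\eta/K$. On $[b_{i-1},b_i]$ we have $\dot R\ge-\mu_{i-1}R$. Also
\[
\mu_0b_1\le48,\qquad\mu_{i-1}b_i\le48/K\quad(2\le i\le K).
\]
Thus $R(b_K)\ge\exp(-96)R(b_0)\ge c/K$ by \eqref{seed}. After $b_K<3/(K\mu)\le1/(2\mu)$, we have $y_K=R(b_K)\exp(-\mu(t-b_K))$. This proves the assertions on $y_K$.

By \eqref{clock}, $0<\zeta_i(t)\le\exp(-\lambda_it/2)$ for all $t$. Estimating the $x$-, $\zeta$- and $y$-coordinates in turn gives
\[
\int_0^\infty\|w\|\,dt\le\frac1{\sqrt{\lambda_0}}+\sum_{i=1}^K\frac{2\sqrt{\mu_i}}{\lambda_i}
+\frac\eta K\Big(\sum_{i=1}^K\sqrt{\mu_{i-1}}\,b_i+\frac1{\sqrt\mu}\Big)\le\frac C{K\sqrt\mu}.
\]
Here we used $\lambda_0\ge K^2\mu$, $\mu_{i-1}b_i\le48$ and $\sum_i\mu_i^{-1/2}\le2\mu^{-1/2}$.
\end{proof}

From now on $\eta$ is fixed. The next lemma restores the elastic term.

\begin{lemma}\label{exact}
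There is $\mu_*\ge64$, depending only on $\kappa$, such that for $\mu\ge\mu_*$ the solution of Problem \ref{P} with the data above satisfies $y_K(u(1))\ge c/(K\mu)$.
\end{lemma}

\begin{proof}
Let $w$ be as in Lemma \ref{reduced}. The function $\tilde u(t)=\int_0^tw$ solves Problem \ref{P} with the load $\Lambda\tilde u$, whose $V^*$-norm is at most $C/(K\sqrt\mu)$. By \eqref{stabc},
\begin{equation}\label{pert}
\|v(t)-w(t)\|_H\le\frac{C\sqrt t}{K\sqrt\mu},\qquad t\in I.
\end{equation}
Let $Y=y_K(u)$ and $t_*=1/\mu$. On $[0,t_*]$ we have $|\dot Y-y_K(w)|\le C/(K\mu)$. For large $\mu_*$, Lemma \ref{reduced} therefore gives $\dot Y(t_*)>0$ and $Y(t_*)\ge c/(K\mu)$.

On $[t_*,1]$, Lemma \ref{reduced} and \eqref{pert} give $\zeta_K(v)\le\exp(-3)+C/\sqrt\mu$, which is less than $1/8$ for large $\mu_*$. By Lemma \ref{element}(b), the $y_K$-component of every element of $\F(v)$ vanishes there. Hence $\ddot Y+\mu\dot Y+\mu Y=0$ on $[t_*,1]$. The characteristic roots are $-r_1$ and $-r_2$, with $0<r_1\le2\le r_2$. The function $\dot Y+r_1Y$ is a multiple of $\exp(-r_2t)$ and is positive at $t_*$. Thus $\dot Y\ge-r_1Y$, and $Y(1)\ge\exp(-2)Y(t_*)$.
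\end{proof}

For a suitable set $Z$, the scheme never creates the signal.

\begin{lemma}\label{blind}
Let $\mu\ge\mu_*$. Suppose that at most $K$ nodes of the partition lie in
\[
I_{K,\mu}=\Big(\frac1{4\lambda_0},\frac3{\lambda_0}\Big),\qquad\lambda_0=K\mu16^K.
\]
Then $Z$ can be chosen so that $\|u(1)-u^N\|\ge c/(K\sqrt\mu)$. If no node lies in $I_{K,\mu}$, one can take $Z=\emptyset$.
\end{lemma}

\begin{proof}
Let $(u^k,v^k)$ solve Problem \ref{R} with $j$ replaced by zero. The coordinates decouple, and all the $y$-coordinates vanish. The numbers $x^k=x(v^k)$ and $U^k=x(u^k)$ satisfy
\[
(1+\lambda_0\tau_k)x^k=x^{k-1}-\lambda_0\tau_kU^k,\qquad U^k=U^{k-1}+\tau_kx^k.
\]
Multiplication by $x^k$ shows that $(x^k)^2+\lambda_0(U^k)^2$ does not increase. So $|U^k|\le\lambda_0^{-1/2}\le1/8$. Let $P_k=\prod_{l=1}^k(1+\lambda_0\tau_l)^{-1}$. Then $x^k-P_k$ is a convex combination of $x^{k-1}-P_{k-1}$ and $-U^k$, and so $|x^k-P_k|\le1/8$ by induction.

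If $x^k\in O$, it follows that $1/4<P_k<3/4$. Since
\[
\exp(-\lambda_0t_k)\le P_k\le(1+\lambda_0t_k)^{-1},
\]
this forces $t_k\in I_{K,\mu}$. The set $Z=O\cap\{x^1,\dots,x^N\}$ therefore has at most $K$ points, and it is empty if $I_{K,\mu}$ contains no node.

With this $Z$ we have $d(x^k)=0$ and $\psi(X_iv^k)=0$ for all $k$ and $i$. By Lemma \ref{element}(a), $0\in\F(v^k)$. Hence $(u^k,v^k)$ is also the unique solution of Problem \ref{R} for the functional \eqref{chain}. In particular $y_K(u^N)=0$, and Lemma \ref{exact} gives
\[
\|u(1)-u^N\|\ge\sqrt\mu\,y_K(u(1))\ge\frac c{K\sqrt\mu}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
For each $\kappa\in(0,1)$ there is $c>0$ with the following properties, where $L=2+\log(1/t_1)$.
\begin{itemize}
\item[(a)] For every partition with $N$ steps, there is a finite-dimensional instance in $\mathcal P_\kappa$, depending on the partition, such that
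\[
\|u(1)-u^N\|\ge c\max\Big\{\frac1L,\frac1{\sqrt N}\Big\}.
\]
\item[(b)] There is one instance in $\mathcal P_\kappa$ such that, for every partition,
\[
\|u(1)-u^N\|\ge\frac c{L(\log L)^{3/2}}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $\delta>0$, replacing $v_0$ by $\delta v_0$ and $j(g,w)$ by $\delta^2j(g/\delta,w/\delta)$ preserves the conditions on $j$. It multiplies both the exact and the discrete solution by $\delta$.

(a) Take $\mu=\mu_*$ and $\delta=1/\sqrt2$. If $K\ge\max\{6,L\}$, then $3/\lambda_0\le16^{-K}\le t_1$, so $I_{K,\mu}$ contains no node. Lemma \ref{blind}, with the least such $K$, gives an error of at least $c/L$.

Next let $K_0=\max\{6,\lceil\sqrt N\rceil\}$. The intervals $I_{K,\mu}$ with $K_0\le K\le2K_0$ are disjoint, because $\lambda_0$ grows by a factor of at least $16$ when $K$ increases by one. One of them contains at most $N/K_0\le K$ nodes. Lemma \ref{blind} then gives an error of at least $c/\sqrt N$. We choose whichever of the two instances has the larger error.

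(b) For $n\ge3$, take the instance with $K=2^n$, $\mu=n\mu_*$ and $Z=\emptyset$, scaled by $\delta=1/n$. Let $V$ and $H$ be the Hilbert direct sums of the corresponding spaces. The embedding is dense, and it is compact by \eqref{norms}, since $n\mu_*\to\infty$. The combined initial velocity satisfies $\|v_0\|_H^2=\sum_{n\ge3}2/n^2<1$.

Put $j(g,w)=\sum_nj_n(g_n,w_n)$. The series converges because $|j_n(g_n,w_n)|\le\kappa\|g_n\|\,\|w_n\|$, and \eqref{four} holds with constant $\kappa$ by the Cauchy--Schwarz inequality. So the instance belongs to $\mathcal P_\kappa$. By \eqref{apriori}, the solutions of the blocks are square summable in the relevant norms. Summing their inequalities shows that they form the solutions of Problems \ref{P} and \ref{R} for the direct sum.

Given a partition, let $n\ge3$ be the least integer with $2^n\ge L$. Then $2^n\le4L$ and $n\le C\log L$. The interval of the $n$th block contains no node. By Lemma \ref{blind}, the error in this block is at least $c\,n^{-3/2}2^{-n}$, which proves (b).
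\end{proof}

\begin{remark}
Let $\mathcal E_\kappa(\mathcal T)$ be the supremum of $\|u-\hat u\|_{C(I;V)}$ over $\mathcal P_\kappa$ for a partition $\mathcal T$. Theorems \ref{upper} and \ref{lower} give, for $N\ge5$,
\[
\mathcal E_\kappa\big(\{k/N\}_{k=0}^N\big)\asymp\frac1{\log N},\qquad
\inf_{\mathcal T\text{ with }N\text{ steps}}\mathcal E_\kappa(\mathcal T)\asymp\frac1{\sqrt N},
\]
with constants depending only on $\kappa$. The second statement concerns partitions fixed before the instance is chosen. It does not cover adaptive step selection.
\end{remark}

\section{The dynamic contact problem with friction and wear}

In \eqref{chain}, friction has the same strength relative to viscosity at all frequencies. Boundary friction is weaker at high frequencies, and we now show that this improves the rate.

In the contact model of \cite{CHX}, $\Omega\subset\R^d$ is a bounded Lipschitz domain, clamped on a boundary part $\Gamma_1$ of positive measure and in contact on $\Gamma_3$. The space $H$ is $L^2(\Omega;\R^d)$, weighted by a density bounded above and away from zero. The space $V$ is $\{w\in H^1(\Omega;\R^d):w=0\text{ on }\Gamma_1\}$, normed by the $L^2$-norm of the strain. The elasticity and viscosity operators satisfy \textbf{H}(1) and \textbf{H}(2). With $w_\nu$ and $w_T$ denoting the normal and tangential components,
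\begin{equation}\label{wear}
j(g,w)=\int_{\Gamma_3}\beta|g_\nu|\big(\mu_f(|w_T-v^*|-|v^*|)+w_\nu\big)\,d\Gamma.
\end{equation}
Here $\beta,\mu_f\in L^\infty(\Gamma_3)$ are nonnegative and $v^*$ is the velocity of the foundation. We have subtracted a term independent of $w$, which changes neither problem.

Let $c_\gamma$ be the norm of the trace map from $V$ to $L^2(\Gamma_3;\R^d)$. Then \textbf{H}(3) and \textbf{H}(4) hold with
\[
L_j=C_j=c_\gamma^2\|\beta\|_\infty(\|\mu_f\|_\infty+1),
\]
and $L_j<M_B$ is the smallness condition of \cite{CHX}. The trace inequality $\|g\|_{L^2(\partial\Omega)}^2\le C\|g\|_{L^2(\Omega)}\|g\|_{H^1(\Omega)}$ \cite[Theorem 1.6.6]{BS} and Korn's inequality give, in addition,
\begin{equation}\label{trace}
j(g,w_1)-j(g,w_2)\le C_\Gamma\|g\|_H^{1/2}\|g\|^{1/2}\|w_1-w_2\|,\quad\forall g,w_1,w_2\in V.
\end{equation}

\begin{theorem}\label{contact}
Assume \textbf{H}(1)--\textbf{H}(5) and \eqref{trace}. There are $\alpha>0$ and $C$, depending only on $L_A,M_B,L_B,L_j,C_j$ and $C_\Gamma$, such that on the uniform partition with $N\ge2$ steps,
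\[
\|u-\hat u\|_{C(I;V)}\le CDN^{-\alpha}.
\]
In particular, this holds for the contact model with the functional \eqref{wear} whenever \textbf{H}(5) is satisfied.
\end{theorem}

\begin{proof}
We use the notation of Section 3. Let $\tau=1/N$, $\sigma=\sqrt\tau$ and $\varphi=\|\bar v-v\|$. Since $\rho(s)\le2\tau/s$, Lemma \ref{restart} and \eqref{interp} give
\begin{equation}\label{tail}
\int_s^1\varphi^2\le C\|e(s)\|\,\|e(s)\|_*+CD^2\Big(s+\frac{\tau^2}{s^2}\Big)\quad\text{for a.e. }s\in(\tau,1).
\end{equation}
For $0<a\le1/4$, put $\omega(t)=\min\{t,\sigma\}^a$ and $Q=\int_0^1\omega\varphi^2$. The constants below do not depend on $a$. Multiply \eqref{tail} by $as^{a-1}$ and integrate over $(\tau,\sigma)$. The left side becomes $\int_\tau^1(\omega-\tau^a)\varphi^2\ge Q-CD^2\tau^a$. Hence
\begin{equation}\label{Q}
Q\le CD^2\tau^a+Ca\Big(\int_\tau^\sigma s^a\|e\|^2\,ds\Big)^{1/2}\Big(\int_0^\sigma s^{a-2}\|e\|_*^2\,ds\Big)^{1/2}.
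\end{equation}
By Lemma \ref{smooth}, $\int_\tau^1s^2\|r\|^2\,ds\le CD^2\tau^2$, and so $\int_\tau^1s^a\|r\|^2\,ds\le CD^2\tau^a$. As $\|e\|\le\varphi+\|r\|$, the first integral in \eqref{Q} is at most $2Q+CD^2\tau^a$.

For the second integral, \eqref{erreq}, \eqref{trace} and \eqref{apriori} imply
\[
\|\dot e\|_*^2\le C\varphi^2+CD^2+CD\big(\|\bar v\|+\|v\|\big).
\]
The weighted Hardy inequality now gives
\[
\int_0^\sigma s^{a-2}\|e\|_*^2\,ds\le\frac4{(1-a)^2}\int_0^\sigma s^a\|\dot e\|_*^2\,ds\le CQ+CD^2\sigma^{1/2}\le CQ+CD^2\tau^a.
\]
Thus $Q\le CaQ+CD^2\tau^a$. We fix $a$ so small that $Ca\le1/2$. Then $Q\le CD^2\tau^a$, and
\[
\|u-\hat u\|_{C(I;V)}\le\int_0^1\varphi\le Q^{1/2}\Big(\int_0^1\omega^{-1}\Big)^{1/2}\le CD\,\tau^{a/2}\sigma^{-a/2}=CD\,\tau^{a/4}.
\]
This proves the theorem with $\alpha=a/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBJS} P. Bartman, K. Bartosz, M. Jureczka, P. Szafraniec, Numerical analysis of a non-clamped dynamic thermoviscoelastic contact problem, arXiv:1901.07845.
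\bibitem{BS} S.C. Brenner, L.R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, New York, 2008.
\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.
\bibitem{CHX} T. Chen, N.-J. Huang, Y.-B. Xiao, Variational and numerical analysis of a dynamic viscoelastic contact problem with friction and wear, arXiv:1907.05059.
\bibitem{CT} M. Crouzeix, V. Thom\'ee, On the discretization in time of semilinear parabolic equations with nonsmooth initial data, Math. Comp. 49 (1987), 359--377.
\bibitem{DL} G. Duvaut, J.-L. Lions, \emph{Inequalities in Mechanics and Physics}, Springer, Berlin, 1976.
\bibitem{HS} W. Han, M. Sofonea, Evolutionary variational inequalities arising in viscoelastic contact problems, SIAM J. Numer. Anal. 38 (2000), 556--579.
\bibitem{HZ} W. Han, S. Zeng, On well-posedness of a nonstationary Stokes hemivariational inequality, arXiv:2603.27388.
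\bibitem{JLTW} C. Johnson, S. Larsson, V. Thom\'ee, L.B. Wahlbin, Error estimates for spatially discrete approximations of semilinear parabolic equations with nonsmooth initial data, Math. Comp. 49 (1987), 331--357.
\bibitem{Kacur} J. Ka\v cur, \emph{Method of Rothe in Evolution Equations}, Teubner, Leipzig, 1985.
\bibitem{Kalita} P. Kalita, Convergence of Rothe scheme for hemivariational inequalities of parabolic type, arXiv:1108.5469.
\bibitem{MZ} S. Mig\'orski, S. Zeng, Rothe method and numerical analysis for history-dependent hemivariational inequalities with applications to contact mechanics, arXiv:1901.09522.
\bibitem{NSV} R.H. Nochetto, G. Savar\'e, C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math. 53 (2000), 525--589.
\bibitem{Rock} R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75--88.
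\bibitem{Rulla} J. Rulla, Error analysis for implicit approximations to solutions to Cauchy problems, SIAM J. Numer. Anal. 33 (1996), 68--87.
\bibitem{Savare} G. Savar\'e, Weak solutions and maximal regularity for abstract evolution inequalities, Adv. Math. Sci. Appl. 6 (1996), 377--418.
\bibitem{Sz} P. Szafraniec, A double-step scheme for Navier--Stokes inclusions, arXiv:2611.35811.
\bibitem{TWW} J.F. Traub, G.W. Wasilkowski, H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, Boston, 1988.
\bibitem{Zeidler} E. Zeidler, \emph{Nonlinear Functional Analysis and Its Applications II/B}, Springer, New York, 1990.
\end{thebibliography}

\end{document}
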